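\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gt}{\theta_{\mathrm{gt}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Exact Cost of Learning Sampling and Loss Weights\\ in Multi-Domain Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training on several domains requires two decisions for each of them: how many examples to draw, and how strongly to weight their losses. The right choices depend on noise levels and covariances that must be learned from the same sample budget. We determine the cost of learning them in well-specified Gaussian linear regression with $K$ domains, dimension $d$ and budget $T$. Let $V/T$ be the classical optimal-design bound on the risk. For fixed $K$ and $T/d\to\alpha$, the minimax truncated risk, in units of $V$, is asymptotic to $1/(T-dH_K)$ when $\alpha>H_K=1+\frac12+\dots+\frac1K$. When $\alpha\le H_K$, no policy stays within a constant factor of $V/T$. If the domains are known, $H_K$ is replaced by $1$. The covariances are arbitrary, and the range of the noise variances may be anything from $d^{\pm3K}$ to doubly exponential in $\sqrt d$. Weighted least squares with adaptively chosen sample counts attains the bound. We also show that about $dH_K$ samples suffice to learn all the loss weights under arbitrary covariate distributions, once $d$ exceeds a polynomial in $K$, and that the constant $H_K$ is optimal.
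\end{abstract}

\section{Introduction}

Large models are trained on mixtures of domains that differ in coverage and in noise, and considerable effort goes into choosing the mixture \citep{xie,fan}. \citet{salmani} point out that this choice has two parts.
\begin{enumerate}
\item \textbf{Loss weights} say how much an example counts once it has been drawn. In linear regression the ideal weight is the inverse noise variance of its domain \citep{aitken}.
\item \textbf{Sampling weights} say how many examples are drawn from each domain. When examples are drawn fresh, the ideal proportions solve an optimal design problem \citep{pukelsheim}.
\end{enumerate}
Neither ideal is known in advance. \citet{salmani} give an estimator of the loss weights that is efficient as the sample size grows in fixed dimension, and they propose the joint adaptive choice of both weights as a next step.

This choice becomes difficult when the budget $T$ is comparable to the dimension $d$. A large validation loss may mean that a domain is noisy, or only that it has not yet been learned. Training residuals say nothing until the model stops interpolating. Fitting all $K$ domains separately resolves the ambiguity, but takes about $Kd$ samples, most of which may come from domains that turn out to be useless.

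We find the exact cost of this ambiguity. On one Gaussian domain, least squares has excess risk $\sigma^2d/(T-d-1)$. We show that the counterpart for $K$ unknown domains is
\[
\frac{V}{T-dH_K},\qquad H_K=1+\frac12+\dots+\frac1K ,
\]
where $V$ is the value of the optimal design problem. Our contributions are as follows.
\begin{itemize}
\item We give an algorithm that learns every loss weight to relative error $\eps$ from $(H_K+\eps)d+K$ samples. It needs Gaussian noise with variances in $[2^{-b},2^b]$, and $d$ at least a polynomial in $K$, $1/\eps$ and $\log b$. It assumes nothing about the covariate distributions (Theorem~\ref{thm:loss}).
\item For Gaussian covariates, fixed $K$ and $T$ proportional to $d\to\infty$, we give a policy that learns both weights and attains the displayed risk, after truncation of the loss. The guarantee is uniform over all covariances, for $b\le e^{\sqrt d}$ (Theorem~\ref{thm:main}).
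\item We prove matching lower bounds against all adaptive policies and all estimators, for fixed $K$ and $b\ge3K\log_2d$. For learning the loss weights, a fixed allocation needs about $Kd$ samples.
\end{itemize}
In this model, then, two scalar weights per domain suffice for minimax optimality. Having to learn them costs $d(H_K-1)$ samples, which is about $d\ln K$.

\paragraph{Related Work.}
Adaptive allocation under unknown variances has been studied for means \citep{antos}, for regression on known design points \citep{fontaine}, and for bandits with several sources \citep{bhat}. There a variance can be read from repeated measurements. \citet{chaudhuri} use a parametric model for the variance. In our setting covariates do not repeat, their distributions are unknown, and most domains receive fewer than $d$ samples.

\citet{wu} study a regression model like ours with prescribed sample sizes. They obtain minimax rates up to constants and, for commuting covariances, deterministic equivalents for ridge regression. Our effective sample sizes are the ridgeless form of their fixed point. The exact minimax risk for one domain is treated by \citet{mourtada}.

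Removing domains once they are learned gives a logarithmic overhead in collaborative PAC learning \citep{blum}, and \citet{hanashiro} show that label noise can make that problem much harder. Harmonic schedules also appear in successive rejects \citep{audibert}.

Our variance estimates solve moment equations in the style of \citet{rao}. The usual condition for solvability asks for leverages below $1/2$ \citep{cattaneo}. We must work arbitrarily close to interpolation, and we use an exchangeability argument instead. We also use the inequality of \citet{gordon}, applied to several matrices as in \citet{akhtiamov}, and unbiased polynomial estimates of the kind used by \citet{kong}.

\section{Problem Setup}

\paragraph{Domains and Population Risk}
A sample from domain $i\in[K]$ is a pair
\[
x\sim\mathcal N(0,\Sigma_i),\qquad y=\gt^\top x+\sigma_i\xi,\qquad \xi\sim\mathcal N(0,1)\text{ independent of }x .
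\]
An \emph{instance} consists of $\gt\in\mathbb R^d$, matrices $\Sigma_i\succeq0$ with $\sum_i\Sigma_i\succ0$, and variances $\sigma_i^2\in[2^{-b},2^b]$. The positive integer $b$ is known. A given probability vector $\pi$ defines the test mixture. The excess squared loss of $\theta$ on this mixture is
\[
\|\theta-\gt\|_M^2=(\theta-\gt)^\top M(\theta-\gt),\qquad M=\sum_i\pi_i\Sigma_i ,
\]
and we assume $M\ne0$.

\paragraph{Policies and Weights}
A \emph{policy} draws at most $T$ fresh samples and then outputs an estimate $\hat\theta$. It chooses the domain of each sample from the data seen so far, possibly at random. Every sample counts against $T$, even if its label is unused.

We imagine an i.i.d.\ sequence drawn in advance for each domain. A count vector $n$ selects the first $n_i$ samples of domain $i$, written $(X_i,y_i)$. Weighted least squares minimizes $\sum_iw_i\|X_i\theta-y_i\|^2$. Thus $n_i/T$ is the sampling weight of domain $i$, and $w_i$ is its loss weight per example. The information in these samples is
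\[
\hat J(n)=\sum_i\sigma_i^{-2}X_i^\top X_i .
\]

\paragraph{The Optimal-Design Benchmark}
For $m\in(0,\infty)^K$, put
\[
A_i=\Sigma_i/\sigma_i^2,\qquad J_m=\sum_im_iA_i,\qquad F(m)=\tr(MJ_m^{-1}),\qquad V=\inf_{\sum_ip_i=1}F(p).
\]
Even a policy that knows every $\Sigma_i$ and $\sigma_i$ has $\sup_{\gt}\E\|\hat\theta-\gt\|_M^2\ge V/T$. To see this, give $\gt$ a centered Gaussian prior with precision $\lambda\sum_iA_i$. By Wald's identity and convexity of the matrix inverse, the Bayes risk is at least $F(\lambda\mathbf 1+\E n)\ge V/(T+K\lambda)$. Now let $\lambda\to0$.

\paragraph{Minimax Risk}
Let $T=\lfloor\alpha d\rfloor$. As in local asymptotic minimax theory, we truncate the normalized loss at a level $B$ and let $B\to\infty$ last:
\[
R_d(B)=\inf_{\text{policies}}\ \sup_{\text{instances}}\ \E\min\Bigl\{\frac dV\|\hat\theta-\gt\|_M^2,\ B\Bigr\}.
\]
We define $R^{\mathrm{known}}_d(B)$ in the same way for policies that are told the $\Sigma_i$ and $\sigma_i$.

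\section{Weights for the Loss}

\subsection{Reading Noise Levels from Residuals}
Fix counts $n$ and weights $w$. Multiply the covariates and labels of domain $i$ by $\sqrt{w_i}$, and stack them as $(\tilde X,\tilde y)$. Let $P$ be the orthogonal projection onto the complement of the column space of $\tilde X$. Let $D_i$ be the coordinate projection onto the samples of domain $i$. Define
\[
r_i=\tr(D_iP),\qquad \Gamma_{ij}=\tr(D_iPD_jP),\qquad s_i=\|D_iP\tilde y\|^2,\qquad \rho_i=w_i\sigma_i^2 .
\]
The number $r_i=r_i(n,w)$ counts the residual degrees of freedom of domain $i$. Given the covariates, $s$ has mean $\Gamma\rho$. We therefore let $\hat\rho$ be the minimizer of
\[
\|\Gamma\rho'-s\|_\infty\quad\text{over }\rho'\in[0,1]^K
\]
that has least Euclidean norm. Lemma~\ref{lem:gamma} shows that, if $\rho\in[0,1]^K$, then $\hat\rho_i$ is accurate as soon as $r_i$ is a small fraction of $d$. The other domains may still be interpolated.

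\subsection{Leveled FGLS}
Algorithm~\ref{alg:pilot} is a form of feasible generalized least squares (FGLS) that also decides when to sample. It starts from weights that are too small and doubles them whenever the residuals permit. It draws more data only when every unresolved domain is nearly interpolated.

A model with $d$ parameters can nearly interpolate $k$ equally sampled domains only up to about $d/k$ samples each. So the domain resolved when $k$ remain has cost about $d/k$, and the total is about $dH_K$.

\begin{algorithm}
\caption{Leveled FGLS}\label{alg:pilot}
\begin{algorithmic}[1]
\REQUIRE Thresholds $1\ge\tau_K\ge\dots\ge\tau_1>0$
\STATE $n\gets0$,\quad $S\gets[K]$,\quad $w_i\gets2^{-b}$ for all $i$
\WHILE{$S\neq\emptyset$}
\IF{$r_i(n,w)<\tau_{|S|}d$ for all $i\in S$}
\STATE Draw one sample from each domain in $S$
\ELSE
\STATE Take the first $i\in S$ with $r_i(n,w)\ge\tau_{|S|}d$, and compute $\hat\rho$
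\IF{$\hat\rho_i\ge1/4$}
\STATE $\hat\sigma_i^2\gets\hat\rho_i/w_i$, and remove $i$ from $S$
\ELSE
\STATE $w_i\gets2w_i$, and abort if $w_i>2^b$
\ENDIF
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:loss}
\textup{(a)} Let the covariates of each domain have an arbitrary distribution on $\mathbb R^d$, with the noise as above. Let $\eps,\delta\in(0,1/2]$ and $d\ge CK^{10}\eps^{-8}\log(db/\delta)$, where $C$ is a universal constant. With all $\tau_k=\eps/K$, Algorithm~\ref{alg:pilot} draws at most $(H_K+\eps)d+K$ samples. With probability at least $1-\delta$,
\[
|\hat\sigma_i^2/\sigma_i^2-1|\le\eps\quad\text{for all }i .
\]

\textup{(b)} Fix $K$ and $\eps\in(0,1)$. Let $d$ be large and $b\ge3K\log_2d$. Every policy that draws at most $(H_K-\eps)d$ samples has an instance, with all $\Sigma_i=I$, on which it misestimates some $\sigma_i^2$ by more than a factor of $2$ with probability at least $\eps/(5H_K)$. If the counts are fixed in advance and total at most $(K-\eps)d$, this probability can be made $1/2-o(1)$.
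\end{theorem}

\section{Weights for Sampling}

\subsection{Effective Sample Sizes}
Define
\[
h_i(m)=m_i\tr(A_iJ_m^{-1}).
\]
These numbers sum to $d$ and are unchanged when $m$ is rescaled. We think of $h_i(m)$ as the share of the parameters that domain $i$ has to fit. Lemma~\ref{lem:gordon} shows that slightly more than $m_i+h_i(m)$ samples from each domain give risk at most $F(m)$. A policy that knows the domains can therefore reach $V/(T-d)$.

\subsection{Learning Both Weights}
Algorithm~\ref{alg:joint} uses Leveled FGLS as a pilot. The pilot also supplies a preconditioner, with which $F$ and $h$ can be estimated from few further samples. The search is over the grid
\[
\mathcal G=\bigl(\{\eps d(1+\eps)^j:j=0,1,\dots\}\cap[0,2T]\bigr)^K .
\]

\begin{algorithm}
\caption{Joint Weighting}\label{alg:joint}
\begin{algorithmic}[1]
\REQUIRE Budget $T$, accuracy $\eps$
\STATE Run Algorithm~\ref{alg:pilot} with the thresholds of Lemma~\ref{lem:lazy}, obtaining counts $n^0$ and estimates $\hat\sigma_i^2$
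\STATE From at most $\eps d$ separate samples, compute $\hat F(m)$ and $\hat h_i(m)$ for $m\in\mathcal G$ (Lemma~\ref{lem:probe})
\STATE Put $n_i(m)=\max\{n_i^0,\lceil m_i+\hat h_i(m)+2\eps d\rceil\}$
\STATE Choose $\hat m$ minimizing $\hat F$ among $m\in\mathcal G$ with $\sum_in_i(m)\le T-\eps d$
\STATE Extend the pilot sample to counts $n(\hat m)$
\STATE Return weighted least squares, with $\hat w_i$ equal to $1/\hat\sigma_i^2$ rounded to a power of $1+1/d$
\end{algorithmic}
\end{algorithm}

The policy outputs $0$ if a step cannot be carried out.

\begin{theorem}\label{thm:main}
Fix $K$, $\pi$ and $\alpha>0$. Let $T=\lfloor\alpha d\rfloor$ and $3K\log_2d\le b\le e^{\sqrt d}$. Then
\[
\lim_{B\to\infty}\liminf_{d\to\infty}R_d(B)=\lim_{B\to\infty}\limsup_{d\to\infty}R_d(B)=
\begin{cases}1/(\alpha-H_K),&\alpha>H_K,\\ \infty,&\alpha\le H_K .\end{cases}
\]
For $\alpha>H_K$, Algorithm~\ref{alg:joint} attains this value as $\eps\to0$, and this part needs no lower bound on $b$. For $R_d^{\mathrm{known}}$, the same formula holds with $H_K$ replaced by $1$.
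\end{theorem}

Since $V/T$ is a lower bound for every choice of domains, the upper bound can also be read instance by instance. The truncated risk of the policy is at most about $\alpha/(\alpha-H_K)$ times the optimal risk of a policy that knows the domains.

A crude count would lose $d(H_K+1)$ samples, because the pilot may be wasted and the shares $h_i$ cost another $d$. The exact constant comes from the fact that the pilot never samples before it must. As a result, the pilot data of at least one of its most heavily sampled domains are fully reused (Lemmas~\ref{lem:lazy} and~\ref{lem:plan}).

The lower bound uses isotropic domains with widely separated noise levels in random order. While $k$ domains are unresolved, their first $d$ samples reveal almost nothing about their order. Any policy therefore spends about $d/k$ of these samples, in expectation, on the noisiest of them.

\section{Future Work}
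Theorem~\ref{thm:main} fixes $K$, and both its error terms and the size of $\mathcal G$ grow rapidly with $K$. A version with polynomial dependence on $K$, like Theorem~\ref{thm:loss}(a), is open. In the hard instance, consecutive noise standard deviations differ by a factor of $d$. We do not determine the cost when the noise ratios stay bounded. Our estimator also solves least squares exactly, and it would be useful to know how closely stochastic gradient methods can match it.

\section{Conclusion}
In well-specified Gaussian linear regression with a fixed number of domains and a wide range of possible noise levels, sampling and loss weights can be learned jointly and optimally in one run. The classical loss of $d$ degrees of freedom becomes a loss of $dH_K$, and no policy can lose fewer in the worst case.

\appendix
\section{Proofs}
We use two standard Gaussian bounds. If $g$ is a standard Gaussian vector and $Q\succeq0$, then $|g^\top Qg-\tr Q|\le2\|Q\|_F\sqrt u+2\|Q\|u$ except with probability $2e^{-u}$. For $n\ge q$, the singular values of a standard Gaussian $n\times q$ matrix lie within $\sqrt n\pm(\sqrt q+t)$ except with probability $2e^{-t^2/2}$.

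\subsection{Proof of Theorem~\ref{thm:loss}(a)}
In this subsection the covariate distributions are arbitrary and $C$ denotes universal constants. We first show that the moment equations determine every coordinate that has residual degrees of freedom.

\begin{lemma}\label{lem:gamma}
Fix $(n,w)$ with all $n_i\le3d$ and $\rho\in[0,1]^K$. Let $1\le u\le d$. With probability at least $1-4K^2e^{-u}$,
\[
r_i\,|\hat\rho_i-\rho_i|\le CK^{5/4}d^{3/4}u^{1/4}\quad\text{for all }i .
\]
\end{lemma}

\begin{proof}
Write $\Gamma=\diag(\Lambda_i)+\Gamma^\circ$. Here $\Lambda_i=\sum_aP_{aa}^2$ runs over the rows of domain $i$, and $\Gamma^\circ_{ij}$ is the sum of $P_{aa'}^2$ over distinct rows $a,a'$ of domains $i,j$. By Cauchy--Schwarz, $\Lambda_i\ge r_i^2/(3d)$. We show that $\Gamma^\circ$ is close to a positive semidefinite matrix.

\emph{Stability.} Appending a row enlarges the left null space of $\tilde X$ by at most one dimension. The new projection is therefore
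\begin{equation}\label{eq:rankone}
P'=(P\oplus0)+vv^\top,\qquad\|v\|\le1 .
\end{equation}
Each $\Gamma_{ij}$ and each $\Lambda_i$ changes by at most $2$, so $\Gamma^\circ_{ij}$ changes by at most $4$. There are at most $3Kd$ independent rows. By McDiarmid's inequality, all entries of $\Gamma^\circ$ are within $C\sqrt{Kdu}$ of their means, except with probability $2K^2e^{-u}$.

\emph{Positivity.} Append two rows $z,z'$ to $\tilde X$. Let $k(z,z')\in[0,1]$ be the square of the entry of the new projection that links them. For $\lambda>0$, let $G$ be the Gram matrix of $z,z'$ in the inner product given by $(\lambda I+\tilde X^\top\tilde X)^{-1}$. By the Woodbury identity, the block of the new projection on these two rows is $\lim_{\lambda\to0}(I+G)^{-1}$.

Put $\phi=(1+G_{11})^{-1}$, $\phi'=(1+G_{22})^{-1}$ and $t=G_{12}\sqrt{\phi\phi'}$, so that $|t|<1$. The squared off-diagonal entry of $(I+G)^{-1}$ is
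\[
\frac{\phi\phi't^2}{(1-t^2)^2}=\phi\phi'\sum_{l\ge1}l\,t^{2l}.
\]
Now $t$ is an inner product of $\sqrt\phi\,z$ and $\sqrt{\phi'}z'$, so this is a positive semidefinite kernel in $(z,z')$. It is bounded by $1$. Let $z_i,z_j'$ be independent fresh weighted rows from domains $i,j$. Taking expectations and letting $\lambda\to0$ shows that the matrix $\Psi_{ij}=\E k(z_i,z'_j)$ is positive semidefinite.

Rows within a domain are exchangeable. Hence, at counts $n+e_i+e_j$,
\[
\E\Gamma^\circ_{ij}=(n_i+1)(n_j+1+\mathbf 1_{i=j})\Psi_{ij}.
\]
For $i=j$ the left side is at most $n_i+2$, so $(n_i+1)\Psi_{ii}\le1$. By stability, at counts $n$ the mean $\E\Gamma^\circ_{ij}$ is within $9$ of $(n_i+1)(n_j+1)\Psi_{ij}$. These numbers form a positive semidefinite matrix.

\emph{Conclusion.} Given the covariates, $s_i$ is a Gaussian quadratic form with mean $(\Gamma\rho)_i$. Its matrix has operator norm at most $1$ and rank at most $3d$. So $\|s-\Gamma\rho\|_\infty\le C\sqrt{du}$, except with probability $2Ke^{-u}$. The vector $\Delta=\hat\rho-\rho$ lies in $[-1,1]^K$, and the definition of $\hat\rho$ gives $\|\Gamma\Delta\|_\infty\le2C\sqrt{du}$. Therefore
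\[
\sum_i\frac{r_i^2\Delta_i^2}{3d}\le\Delta^\top\Gamma\Delta+CK^2\sqrt{Kdu}\le C'K^{5/2}\sqrt{du}.\qedhere
\]
\end{proof}

Let $\mathcal W=\{2^{-b},2^{-b+1},\dots,2^b\}^K$ be the set of weight vectors that Algorithm~\ref{alg:pilot} can use.

\begin{lemma}\label{lem:pilot}
\textup{(i)} At any time, if $k$ domains remain in $S$, each of them has at most $d/k+\tau_Kd+1$ samples.

\textup{(ii)} Let $\delta\le1/2$ and suppose $\eta:=CK^{3/2}\tau_1^{-1}(\log(db/\delta)/d)^{1/4}\le1/2$. With probability at least $1-\delta$, the algorithm does not abort and $w_i\sigma_i^2\le1$ throughout. Moreover, each domain is removed with $w_i\sigma_i^2\ge1/8$ and $|\hat\sigma_i^2/\sigma_i^2-1|\le\eta$.
\end{lemma}

\begin{proof}
(i) The domains in $S$ have a common count $\nu$. The numbers $n_i-r_i$ are nonnegative and sum to $\operatorname{rank}\tilde X\le d$. Just before a sampling step, therefore, $|S|(\nu-\tau_Kd)<d$. The claim follows because $S$ only shrinks.

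(ii) Apply Lemma~\ref{lem:gamma} to every $n\in\{0,\dots,3d\}^K$ and every $w\in\mathcal W$ with $\rho\in[0,1]^K$, taking $u$ a suitable multiple of $K\log(db/\delta)$. The hypothesis on $\eta$ ensures $u\le d$. With probability at least $1-\delta$, for all these pairs,
\[
r_i\ge\tau_1d\quad\Longrightarrow\quad|\hat\rho_i-\rho_i|\le\eta/8 .
\]
Initially $\rho\in[0,1]^K$. A weight is doubled only if $\hat\rho_i<1/4$, and then $\rho_i\le1/2$. So $\rho$ stays in $[0,1]^K$ and there is no abort. At removal $\hat\rho_i\ge1/4$. Hence $\rho_i\ge1/8$, and the relative error is at most $\eta$.
\end{proof}

Theorem~\ref{thm:loss}(a) follows by taking $\tau_k=\eps/K$ and summing the bound in (i) over $k$. \qed

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:main}}
From now on the covariates are Gaussian, $K$ and $\alpha$ are fixed, and $d$ is large. The constants $c,C>0$ may depend on the fixed parameters of each statement, but never on $d$ or on the instance.

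The first lemma says that a domain with residual degrees of freedom is covered by the data in every direction.

\begin{lemma}\label{lem:cover}
Fix $\tau\in(0,1]$, a domain $i$, and $(n,w)$ with $n_i\le3d$. Except with probability $e^{-cd}$,
\[
r_i(n,w)\ge\tau d\quad\Longrightarrow\quad\tilde X^\top\tilde X\succeq c\,d\,w_i\Sigma_i ,
\]
where $c$ depends only on $\tau$.
\end{lemma}

\begin{proof}
We may assume $n_i\ge\tau d$ and $\Sigma_i\neq0$. Write $w_i\Sigma_i=LL^\top$, with $L\in\mathbb R^{d\times l}$ of rank $l$. The rows of domain $i$ are $ZL^\top$, where $Z$ is standard Gaussian. Condition on the other rows, and let $J_-$ be their Gram matrix. Define $G\succeq0$ by
\[
z^\top Gz=\min\{v^\top J_-v:L^\top v=z\}.
\]
For a vector $a$ supported on the rows of domain $i$, we have $a^\top Pa=\min_z\{\|a-Zz\|^2+z^\top Gz\}$.

Let $q=\min\{l,\lfloor n_i-\tau d/2\rfloor\}$, and let $E$ be spanned by the $q$ lowest eigenvectors of $G$. Except with probability $e^{-cd}$, we have $\|Z\|\le4\sqrt d$ and $\|Zz\|^2\ge c_1d\|z\|^2$ on $E$, where $c_1=c_1(\tau)$. Put $\gamma=c_1\tau/12$.

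Suppose $q<l$ and $G\preceq\gamma dI$ on $E$. Then $a^\top Pa\le(\tau/12)\|a\|^2$ on the $q$-dimensional space $ZE$. Consequently
\[
r_i\le n_i-q+q\tau/12\le3\tau d/4+1<\tau d .
\]
So if $r_i\ge\tau d$, then either $E^\perp=\{0\}$ or $G\succeq\gamma dI$ on $E^\perp$. In both cases, for $z=z_1+z_2\in E\oplus E^\perp$,
\[
\gamma d\|z_2\|^2\le z^\top Gz,\qquad\sqrt{c_1d}\,\|z_1\|\le\|Zz\|+4\sqrt d\,\|z_2\| .
\]
Thus $d\|z\|^2\le C(\|Zz\|^2+z^\top Gz)$. Taking $z=L^\top v$ gives $d\,w_iv^\top\Sigma_iv\le C\|\tilde Xv\|^2$.
\end{proof}

Next we justify the effective sample sizes. We use the following form of Gordon's inequality. Let $Z$ be a standard Gaussian matrix and let $f,g$ be independent standard Gaussian vectors of matching sizes. For $L\succeq0$ and continuous $\psi$,
\begin{equation}\label{eq:gordon}
\Pr\Bigl(\min_{\|v\|=1}\|ZLv\|^2+\psi(v)<t\Bigr)\le2\Pr\Bigl(\min_{\|v\|=1}\bigl(\|f\|\|Lv\|+g^\top Lv\bigr)_+^2+\psi(v)\le t\Bigr).
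\end{equation}
This follows from the Gaussian min-max theorem \citep[Theorem 3(i)]{toh} by writing $\|z\|^2=\max_a(a^\top z-\|a\|^2/4)$, restricting $a$ to a large ball, and approximating $L$ by invertible matrices.

\begin{lemma}\label{lem:gordon}
Fix $\kappa\in(0,1)$. Let $m\in[\kappa d,d/\kappa]^K$ and $n_i\ge m_i+h_i(m)+\kappa d$ for all $i$. Except with probability $e^{-cd}$,
\[
\hat J(n)\succeq cJ_m\qquad\text{and}\qquad\tr\bigl(M\hat J(n)^{-1}\bigr)\le F(m).
\]
\end{lemma}

\begin{proof}
By monotonicity, take each $n_i$ as small as allowed. Change coordinates so that $J_m=I$. Then $\|A_i\|\le1/(\kappa d)$. Fix a unit vector $u$, and put $\gamma=\kappa^2/21$ and $\ell_i=(h_i(m)+\kappa d/3)/m_i$.

Let $f_i\in\mathbb R^{n_i}$ and $g_i\in\mathbb R^d$ be independent standard Gaussian vectors, and let $z_i=A_i^{1/2}g_i$. Then $\E\|z_i\|^2=h_i(m)/m_i\le\ell_i$. Except with probability $e^{-cd}$, two things hold.

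First, the Gram matrix of $u,z_1/\sqrt{\ell_1},\dots,z_K/\sqrt{\ell_K}$ has norm at most $1+\gamma$. Indeed, $\ell_i\ge\kappa^2/3$ and each $z_i$ has covariance of norm $O(1/d)$, so the diagonal entries concentrate and the other entries are small.

Second, $\|f_i\|^2\ge m_i+h_i(m)+2\kappa d/3$. This gives $\|f_i\|^2/(1+\ell_i)\ge(1+3\gamma)m_i$.

For $a\ge0$ and real $t$, Cauchy--Schwarz gives $(a+t)_+^2\ge a^2/(1+\ell)-t^2/\ell$. Hence, for every unit vector $v$,
\begin{align*}
\sum_i\bigl(\|f_i\|\|A_i^{1/2}v\|+z_i^\top v\bigr)_+^2
&\ge(1+3\gamma)\sum_im_iv^\top A_iv-\sum_i\frac{(z_i^\top v)^2}{\ell_i}\\
&\ge2\gamma+(u^\top v)^2 .
\end{align*}
Now $v^\top\hat J(n)v=\sum_i\|Z_iA_i^{1/2}v\|^2$, with independent standard Gaussian matrices $Z_i$. Apply \eqref{eq:gordon} once for each domain, conditioning on the other terms. This gives $\hat J(n)\succeq\gamma I+uu^\top$, except with probability $2^Ke^{-cd}$. In particular $u^\top\hat J(n)^{-1}u\le1$. Finally, take a union bound over an orthonormal eigenbasis of $M$ in these coordinates.
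\end{proof}

\paragraph{Known domains.} Let $\alpha>1$, and choose a probability vector $p$ with $F(p)\le(1+\eps)V$. Take $m_i=\eps d+(\alpha-1-3K\eps)dp_i$ and $n_i=\lceil m_i+h_i(m)+\eps d\rceil$. These counts total at most $T$. Given the covariates, generalized least squares has risk $\tr(M\hat J(n)^{-1})$. Lemma~\ref{lem:gordon} and $\eps\to0$ give $\limsup_dR_d^{\mathrm{known}}(B)\le1/(\alpha-1)$.

\paragraph{Unknown domains.} Let $\alpha>H_K$, and fix $\eps$ small in terms of $K$ and $\alpha$. Put $\tau_{K+1}=\eps/4$. For any fixed thresholds $\tau_1\le\dots\le\tau_K\le\tau_{K+1}$, the following events hold with probability $1-o(1)$, uniformly over instances.
\begin{itemize}
\item[(E1)] The conclusions of Lemma~\ref{lem:pilot}(ii) hold, with $\delta=1/d$ and $\eta=O(d^{-1/8})$.
\item[(E2)] The implication in Lemma~\ref{lem:cover} holds for all $i$, all $n\in\{0,\dots,3d\}^K$, all $w\in\mathcal W$, and all $\tau\in\{\tau_1/2,\dots,\tau_{K+1}/2\}$.
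\item[(E3)] The first $2T$ samples of each domain satisfy $\sigma_i^{-2}X_i^\top X_i\preceq CdA_i$.
\item[(E4)] Suppose $n\in\{0,\dots,2T\}^K$ and $n_i\ge m_i+h_i(m)+\eps d/4$ for all $i$, for some $m\in[\eps d/4,4d/\eps]^K$. Then $\hat J(n)\succeq cd\sum_iA_i$. If $m\in\mathcal G$, then also $\tr(M\hat J(n)^{-1})\le F(m)$.
\end{itemize}
For (E2), the union bound is over $e^{O(\sqrt d)}$ cases. For (E4), fix one witness $m$ for each $n$ and include the points of $\mathcal G$, which gives polynomially many cases.

Let $S$ now denote the set of domains sampled in the last sampling step of the pilot. The next lemma says that their pilot samples cannot all be in surplus.

\begin{lemma}\label{lem:lazy}
There are thresholds, depending only on $K,\alpha,\eps$, such that on \textup{(E1)--(E4)} no $m\in[\eps d,T]^K$ satisfies
\[
m_i+h_i(m)\le n_i^0\quad\text{for all }i\in S .
\]
\end{lemma}

\begin{proof}
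Suppose such an $m$ exists, and let $k=|S|$. All constants in this proof depend only on $K,\alpha,\eps$ and $\tau_{k+1}$. Let $(n^-,w)$ be the state just before the last sampling step, so that
\begin{equation}\label{eq:small}
\sum_{i\in S}r_i(n^-,w)<K\tau_kd .
\end{equation}
Fix $i_0\in S$. Put $t=\lfloor\tau_{k+1}d/2\rfloor\le\eps d/8$ and $n'=n^--te_{i_0}$.

A domain $j\notin S$ was removed earlier, in a state with $r_j\ge\tau_{k+1}d$. Deleting at most $t$ rows from that state gives counts at most $n'$. By \eqref{eq:rankone}, it leaves $r_j\ge\tau_{k+1}d/2$. So (E1) and (E2) give $\hat J(n')\succeq cdA_j$.

Let $n''$ equal $n'$ on $S$ and $2T$ elsewhere. Since $h(m/2)=h(m)$, the pair $(n'',m/2)$ meets the hypothesis of (E4). Using (E3) and the previous paragraph,
\[
cd\sum_iA_i\preceq\hat J(n'')\preceq\hat J(n')+Cd\sum_{j\notin S}A_j\preceq C'\hat J(n').
\]

Let $w'_i=\sigma_i^{-2}$ on $S$ and $w'_j=w_j$ elsewhere. By (E1), the $w'$-weighted Gram matrix $J'$ at counts $n'$ satisfies $J'\succeq\hat J(n')/8$. Let $Z$ consist of the $t$ weighted rows that are in $n^-$ but not in $n'$. By (E3) and the last display, $Z^\top Z\preceq CJ'$. The block of $P$ on these rows, in the state $(n^-,w')$, is therefore
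\[
(I+ZJ'^{-1}Z^\top)^{-1}\succeq c_*I ,
\]
for a constant $c_*\in(0,1)$. Hence $r_{i_0}(n^-,w')\ge c_*t$.

Finally, let $G_1$ and $G_2$ be the weighted Gram matrices of the rows in $S$ and outside $S$, at counts $n^-$. Then
\[
\sum_{i\in S}r_i=\sum_{i\in S}n^-_i-d+\tr\bigl(G_2(G_1+G_2)^{-1}\bigr).
\]
This can only increase when the weights on $S$ are lowered from $w'$ to $w$. So the sum in \eqref{eq:small} is at least $c_*t\ge c_*\tau_{k+1}d/3$. Choosing $\tau_k=c_*\tau_{k+1}/(3K)$, successively for $k=K,\dots,1$, gives a contradiction.
\end{proof}

We fix these thresholds and put $\beta=\alpha-H_K-(\alpha+10K+2)\eps>0$.

\begin{lemma}\label{lem:plan}
On \textup{(E1)--(E4)}, there is $m$ in $[\eps d,T]^K$ with
\[
F(m)\le\frac{(1+\eps)V}{\beta d},\qquad m_i+h_i(m)\ge n_i^0\ \text{ for all }i,\qquad\sum_i\bigl(m_i+h_i(m)\bigr)\le(H_K+\beta+3K\eps)d .
\]
\end{lemma}

\begin{proof}
Choose a probability vector $p$ with $F(p)\le(1+\eps)V$, and put $m_i^*=\eps d+\beta dp_i$. Let $m$ minimize
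\[
\sum_im_i+\log\det J_m-\sum_in_i^0\log m_i
\]
over $m\ge m^*$. A minimizer exists because the function is coercive on this set. The bound on $F(m)$ follows from $m\ge\beta dp$.

The first-order conditions say that $m_i+h_i(m)\ge n_i^0$, with equality whenever $m_i>m_i^*$. In particular, $m_i\le\max\{m_i^*,n_i^0\}\le T$. By Lemma~\ref{lem:lazy}, the inequality is strict for some $i_0\in S$, and so $m_{i_0}=m^*_{i_0}$.

Every domain in $S$ has the same pilot count as the domain removed last. Lemma~\ref{lem:pilot}(i) therefore gives
\[
\sum_im_i\le\sum_im_i^*+\sum_{i\ne i_0}n_i^0\le(\beta+K\eps)d+\sum_{k=2}^K\Bigl(\frac dk+\eps d+1\Bigr).
\]
Adding $\sum_ih_i(m)=d$ finishes the proof.
\end{proof}

It remains to supply the estimates in line 2 of Algorithm~\ref{alg:joint}.

\begin{lemma}\label{lem:probe}
From the pilot and at most $\eps d$ separate covariates, one can compute $\hat F$ and $\hat h$ such that, with probability $1-o(1)$, for all $m\in\mathcal G$ and all $i$,
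\[
|\hat F(m)/F(m)-1|\le\eps,\qquad|\hat h_i(m)-h_i(m)|\le\eps d .
\]
The computation uses labels only through the $\hat\sigma_i$ and $n^0$.
\end{lemma}

\begin{proof}
Condition on the pilot, and let $J_0=\sum_i\hat\sigma_i^{-2}X_i^\top X_i$ at counts $n^0$. Each domain was removed with $r_i\ge\tau_1d$. So on (E1)--(E3), $J_0$ lies between two known constant multiples of $d\sum_iA_i$. Change coordinates so that $J_0=I$.

For $m\in\mathcal G$, the matrix $J=\sum_im_i\Sigma_i/\hat\sigma_i^2$ then has its spectrum in a known interval $[c,C]$. It lies between $(1-o(1))J_m$ and $(1+o(1))J_m$. It suffices to estimate $\tr(NJ^{-1})$ to relative error $\eps/2+o(1)$, for $N=M$ and for $N=m_i\Sigma_i/\hat\sigma_i^2$. The number of pairs $(m,N)$ is bounded by a constant. A linear combination of one covariate from each domain gives a draw from $\mathcal N(0,J)$, and likewise from $\mathcal N(0,N)$.

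Choose a fixed polynomial $q$ with $|xq(x)-1|\le\eps/2$ on $[c,C]$. Form independent sample second-moment matrices $\bar J_1,\dots,\bar J_{\deg q}$, each from $\nu=\lfloor\gamma d\rfloor$ draws of $\mathcal N(0,J)$. For a unit vector $u$, let $v_l=\bar J_l\cdots\bar J_1u$. Its mean is $J^lu$. Let $\Omega_l$ be its covariance, and put $Q=\E v_{l-1}v_{l-1}^\top$. The Gaussian fourth-moment formula gives
\[
\Omega_l=J\Omega_{l-1}J+\frac{JQJ+\tr(JQ)J}{\nu},\qquad\Omega_0=0 .
\]
Since $\tr Q\le d\|\Omega_{l-1}\|+C^{2(l-1)}$, induction gives $\|\Omega_l\|=O(1/d)$ for each fixed $\gamma$. Combining the $u^\top v_l$ with the coefficients of $q$ therefore estimates $u^\top q(J)u$ with mean absolute error $O(d^{-1/2}\|u\|^2)$, for any vector $u$.

Average this estimate over $\lceil\sqrt d\rceil$ independent vectors $u\sim\mathcal N(0,N)$. By Chebyshev's and Markov's inequalities, the average equals $\tr(Nq(J))+o(\tr N)$ with probability $1-o(1)$. Since $\tr N\le C\tr(NJ^{-1})$, this is the required accuracy. Finally, take $\gamma$ small enough that all pairs together use at most $\eps d$ covariates.
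\end{proof}

\begin{proof}[Proof of the upper bound for $R_d$]
Work on (E1)--(E4) and the event of Lemma~\ref{lem:probe}. Round the vector $m$ of Lemma~\ref{lem:plan} up to $\tilde m\in\mathcal G$, so that $m\le\tilde m\le(1+\eps)m$. Then $h_i(\tilde m)\le(1+\eps)h_i(m)$, and
\[
n_i(\tilde m)\le(1+\eps)\bigl(m_i+h_i(m)\bigr)+4\eps d .
\]
By the choice of $\beta$, these counts total at most $T-\eps d$. So $\tilde m$ is feasible in line 4. By (E4), the final counts $\hat n=n(\hat m)$ satisfy
\begin{equation}\label{eq:F0}
\tr\bigl(M\hat J(\hat n)^{-1}\bigr)\le F(\hat m)\le F_0:=\frac{(1+\eps)^2}{1-\eps}\cdot\frac V{\beta d}.
\end{equation}
We must still account for the reuse of the pilot labels. For counts $n$ with $\hat J(n)\succ0$, let $\hat\theta_{n,w}$ be weighted least squares, and let $\theta^*_n$ be this estimator with the true weights $\sigma_i^{-2}$. Condition on all covariates.

The event $\{\hat n=n\}$ depends only on the labels selected by $n$. It is unchanged if $x^\top\theta'$ is added to every label, because the policy makes its decisions from residuals. It is therefore a function of the residual vector of $\theta_n^*$. That vector is independent of $\theta_n^*-\gt\sim\mathcal N(0,\hat J(n)^{-1})$. Summing over $n$,
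\begin{equation}\label{eq:gls}
\E\Bigl[\|\theta^*_{\hat n}-\gt\|_M^2\ \mathbf 1\bigl\{\hat J(\hat n)\succ0,\ \tr(M\hat J(\hat n)^{-1})\le F_0\bigr\}\Bigr]\le F_0 .
\end{equation}

Next fix $(n,w)$ with all $|w_i\sigma_i^2-1|\le\eta'$, where $\eta'=O(d^{-1/8})$. The covariance of $\hat\theta_{n,w}$ is at most $\frac{1+\eta'}{1-\eta'}\hat J(n)^{-1}$. The difference $\hat\theta_{n,w}-\theta_n^*$ is a centered Gaussian vector uncorrelated with $\theta_n^*$. Its covariance is thus at most $3\eta'\hat J(n)^{-1}$.

Because of the rounding in line 6, only polynomially many such pairs $(n,w)$ can occur. With probability $1-o(1)$, all of them satisfy
\[
\|\hat\theta_{n,w}-\theta_n^*\|_M^2\le C\eta'\log d\cdot\tr\bigl(M\hat J(n)^{-1}\bigr).
\]
By (E1) and \eqref{eq:F0}, the output is then within $o(\sqrt{F_0})$ of $\theta^*_{\hat n}$ in the seminorm $\|\cdot\|_M$. The exceptional events add $o(1)$ to the truncated risk. With \eqref{eq:gls}, this gives, for every $B$,
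\[
\limsup_{d\to\infty}R_d(B)\le\frac{(1+\eps)^2}{(1-\eps)\beta}.
\]
Now let $\eps\to0$.
\end{proof}

\subsection{Proofs of the Lower Bounds}
Take all $\Sigma_i=I$ and draw $\gt\sim\mathcal N(0,I)$. Fix $\gamma\in(0,1)$, and put $d'=\lfloor(1-\gamma)d\rfloor$. The budget is $T=O(d)$. We first show that a group of clean domains looks noiseless until it has been sampled about $d$ times.

\begin{lemma}\label{lem:hidden}
Let $U\subseteq[K]$ and $0<\zeta\le1$. Suppose $\sigma_i\ge\zeta$ outside $U$ and $\sigma_i\le\zeta/d$ in $U$. Stop a policy when it has drawn $d'$ samples from $U$, or when it ends. The law of the stopped transcript is within $o(1)$ in total variation of its law when the domains in $U$ are noiseless. The bound is uniform over policies.
\end{lemma}

\begin{proof}
Condition on the covariates and on the policy's randomness. With probability $1-o(1)$, for every count vector with at most $T$ rows in total and at most $d'$ rows from $U$, the stacked covariates satisfy
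\[
\|X\|\le C\sqrt d,\qquad\|X_U^\top a_U\|\ge c\sqrt d\,\|a_U\|\quad\text{for all }a_U .
\]
Fix such a count vector. Its labels are centered Gaussian. Let their covariance be $Q_0$ when $U$ is noiseless, and $Q_1$ under the actual noise levels. For $a=(a_U,a_{U^c})$,
\[
a^\top Q_0a\ge\|X^\top a\|^2+\zeta^2\|a_{U^c}\|^2,\qquad c\sqrt d\,\|a_U\|\le\|X^\top a\|+C\sqrt d\,\|a_{U^c}\| .
\]
Hence $Q_0\succ0$ and $\zeta^2\|a_U\|^2\le Ca^\top Q_0a$. It follows that $Q_0\preceq Q_1\preceq(1+C/d^2)Q_0$. So the actual density of these labels is everywhere at least
\[
(1+C/d^2)^{-T/2}=1-O(1/d)
\]
times the noiseless density.

Whether the policy stops at this count vector, and its transcript if it does, are functions of these labels. Sum over count vectors. Every event then has actual probability at least $1-O(1/d)$ times its noiseless probability, which bounds the total variation distance.
\end{proof}

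Let $\omega$ be a uniformly random permutation of $[K]$, and set $\sigma_{\omega(j)}=d^{-j}$. Let $n_*$ be the final count of the cleanest domain $\omega(K)$, and put $q=\Pr(n_*<d')$.

\begin{lemma}\label{lem:waste}
Every policy satisfies $\E(n_*-d')_+\le T-(1-q)d'H_K+o(d)$.
\end{lemma}

\begin{proof}
Fix $j<K$ and condition on $\omega(1),\dots,\omega(j-1)$. Let $U$ be the set of the other $K-j+1$ domains. Apply Lemma~\ref{lem:hidden} with $\zeta=d^{-(j-1)}$.

When $U$ is noiseless, the transcript does not depend on which of its members is $\omega(j)$. The expected stopped count of $\omega(j)$ is then a fraction $1/|U|$ of the expected stopped count of $U$. Under the actual law, the stopped count of $U$ equals $d'$ whenever $n_*\ge d'$. Passing between the two laws changes expected counts by $o(d)$. Averaging over the conditioning gives
\[
\E n_{\omega(j)}\ge\frac{(1-q)d'}{K-j+1}-o(d).
\]
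Also $\E\min\{n_*,d'\}\ge(1-q)d'$. Subtract these $K$ bounds from the budget $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}(b)]
Take $\gamma=\eps/(2H_K)$. Since $T\le(H_K-\eps)d$, Lemma~\ref{lem:waste} forces $q\ge\eps/(2H_K)-o(1)$.

Now replace $\sigma_{\omega(K)}$ by $\sigma_{\omega(K)}/4$. Both choices are allowed when $b\ge3K\log_2d$. Apply Lemma~\ref{lem:hidden} to each of them, with $U=\{\omega(K)\}$. On the event $n_*<d'$, the output has the same law under both, up to $o(1)$. No estimate is within a factor of $2$ of both variances. The two failure probabilities therefore sum to at least $q-o(1)$, and some instance has failure probability at least $\eps/(5H_K)$.

If the counts are fixed and total at most $(K-\eps)d$, some domain has at most $(1-\eps/K)d$ samples. Make it the cleanest domain and take $\gamma<\eps/K$. The same argument applies with $q=1$.
\end{proof}

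\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Put $\sigma=d^{-K}$. Here $M=I$ and $V=d\sigma^2$, so the normalized loss is $\mathcal L=\|\hat\theta-\gt\|^2/\sigma^2$.

Fix $\mu>1$. Reveal $\omega$, the policy's randomness, the first $\lfloor\mu d\rfloor$ samples of the cleanest domain, and the first $T$ samples of every other domain. On the event $n_*\le\mu d$, the output is a function of this information. Given this information, $\gt$ is Gaussian with covariance
\[
\sigma^2(X^\top X+\Delta)^{-1}.
\]
Here $X$ is the $\lfloor\mu d\rfloor\times d$ design of the cleanest domain. The matrix $\Delta\succeq0$ comes from the prior and the other domains, and $\|\Delta\|=O(1)$ with probability $1-o(1)$.

By the Marchenko--Pastur law and the singular value bound, $\tr(X^\top X)^{-1}\to1/(\mu-1)$ and $\|(X^\top X)^{-1}\|=O(1/d)$ in probability. By Anderson's inequality, a ball of given radius has the most posterior mass when centered at the posterior mean. Chebyshev's inequality then shows that, outside an event of probability $o(1)$,
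\[
n_*\le\mu d\quad\Longrightarrow\quad\mathcal L\ge\frac{1-o(1)}{\mu-1}.
\]

Apply this to the finitely many $\mu\in\{1+\gamma/2,1+\gamma,1+3\gamma/2,\dots\}$ with $\mu\le\alpha+2$. Put $\chi=(n_*-d)_+/d$. Then $\mathcal L\ge1/(\chi+\gamma)$ with probability $1-o(1)$, and so
\[
\E\min\{\mathcal L,1/\gamma\}\ge\E\frac1{\chi+\gamma}-o(1).
\]
If $q\ge\sqrt\gamma$, the expectation on the right is at least $q/\gamma\ge\gamma^{-1/2}$. Otherwise, Lemma~\ref{lem:waste} gives $\E\chi\le(\alpha-H_K)_++2H_K\sqrt\gamma+o(1)$, and Jensen's inequality applies. The worst-case risk is at least the Bayes risk, so
\[
\liminf_{d\to\infty}R_d(1/\gamma)\ge\min\Bigl\{\gamma^{-1/2},\ \frac1{(\alpha-H_K)_++3H_K\sqrt\gamma}\Bigr\}.
\]
Letting $\gamma\to0$ proves the lower bound for $R_d$.

For $R_d^{\mathrm{known}}$, take $K$ identical domains with $\Sigma_i=I$ and $\sigma_i=1$. Every policy then sees at most $T$ i.i.d.\ samples. The same posterior argument, with $n_*=T$, gives $\mathcal L\ge1/((\alpha-1)_++\gamma)$ with probability $1-o(1)$. Letting $\gamma\to0$ completes the proof.
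\end{proof}

\end{document}
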